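\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=1in]{geometry}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\stat}[2]{\par\medskip\noindent{\bf #1} {\em #2}\par\medskip}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE\bf Chaotic attractors in the power iterations\\[2mm] of a large random tensor}\\[10mm]
{\bf ABSTRACT}
\end{center}

We study the power iterations of a real fully symmetric Gaussian tensor of fixed rank $q+1\ge3$ in $N$ dimensions. Take any smooth flow without rest points on a closed manifold. We prove that, with probability exponentially close to one at large $N$, the iterations have small attracting manifolds on which they reproduce this flow to any prescribed accuracy. In particular, there are chaotic attractors with any fixed number of unstable directions. There are also attracting cycles of period two. Each kind occurs at least $e^{(\Sigma-\eps)N}$ times, for any $\eps>0$, where $\Sigma=\frac12\ln q-\frac{q-1}{q+1}$ is also the exponent that counts the attracting eigenvectors. This exponent is optimal among small, well separated attractors that trap a ball of radius comparable to their size. The attractors survive shifting the iterations by a small multiple of $\sqrt N$, so the shift known to guarantee convergence has the optimal order of magnitude.

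\section{Introduction}

Repeated multiplication by a generic real symmetric matrix aligns almost every vector with an eigenvector. This letter shows how far that statement is from being true for a large random tensor.

Evnin \cite{Evnin} proposed to probe the largest eigenvalue of a Gaussian symmetric tensor of rank $q+1$ by iterating the nonlinear map that the tensor defines. He showed that, for a fixed number of iterations and a large dimension $N$, one melonic diagram determines the mean squared norm of the iterate, and he inferred the estimate $\sqrt{N/(q+1)}$. The computation is motivated by a picture in which the iterates are drawn to eigenvectors, and he suggested the sizes of their basins as a measure of how accessible the eigenvalues are. One would like to know whether this picture can be made into a convergence theorem, at least for typical tensors.

The eigenvalues themselves are well understood, since they are the critical values of a spherical spin glass. By the work of Auffinger, Ben Arous and \v Cern\'y \cite{ABC} and of Subag \cite{Subag}, there are $e^{\Sigma N+o(N)}$ eigenvalues above the threshold $E_*\sqrt N$, where
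\beq
E_*=2\sqrt{\frac q{q+1}},\qquad \Sigma=\frac12\ln q-\frac{q-1}{q+1}.
\label{const}
\eeq
The same exponent counts the local maxima, and the largest eigenvalue is a constant multiple of $\sqrt N$ above the threshold. Thus the power of $N$ in the melonic estimate is correct, while its coefficient is too small.

Much less is known about the iterations at long times. There are particular small tensors for which they fail to converge \cite{KR,KM}, and a sufficiently large shift restores convergence \cite{KM}. For related random models, Gaussian conditioning follows them for polynomially many steps \cite{WZ}. The Kac--Rice formula counts the stable equilibria of large random systems \cite{BFK}, but it does not detect chaotic attractors. To our knowledge, no attractor other than an eigenvector has been shown to exist for a typical large tensor.

We shall prove that a typical tensor has attractors imitating any flow without rest points, and that each kind is as numerous, on the exponential scale, as the attracting eigenvectors. The reason is that an eigenvector at the threshold has multipliers close to both $+1$ and $-1$. In those directions, two steps of the iteration resemble a gradient flow in an \emph{indefinite} metric, and such flows can do essentially anything. A prescribed flow requires finitely many Taylor coefficients to be tuned. This is exponentially unlikely at a given eigenvector, but the exponent can be made much smaller than $\Sigma$.

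The strategy of realizing prescribed vector fields on invariant manifolds comes from the theory of dissipative equations \cite{Polacik,Vakulenko}. Isometric embeddings and quadratic equations were used for similar purposes in \cite{Tao,TdL}. On the probabilistic side, we adapt the second moment computation of \cite{Subag} and combine it with concentration of measure, a device that goes back to Frieze \cite{Frieze}.

\section{The attractors of power iterations}

Fix $q\ge2$. Let $C$ be a real symmetric tensor of rank $q+1$ in $N$ dimensions, drawn as in \cite{Evnin} from the measure proportional to $\exp(-\|C\|^2/2)$, where $\|C\|^2$ is the sum of the squares of all $N^{q+1}$ components. We write $Cx^j$ for its contraction with $j$ copies of $x$. A unit vector $x$ is an eigenvector if $Cx^q=\lambda x$. Let $\|C\|_*\le\|C\|$ be the largest value of the contraction of $C$ with $q+1$ unit vectors. A standard net argument gives $\|C\|_*=O(\sqrt N)$ with probability tending to one \cite{TS}.

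The direction of the iterate evolves under the map of the unit sphere
\beq
F(x)=\frac{Cx^q+\alpha x}{|Cx^q+\alpha x|}.
\eeq
The iterations of \cite{Evnin} have $\alpha=0$, and those with $\alpha\ne0$ are the shifted iterations of \cite{KM}. In either case, $F(x)=\pm x$ means that $x$ is an eigenvector. By an \emph{attractor} we mean a compact invariant set that attracts a neighborhood of itself. We do not require it to contain a dense orbit.

Let $M$ be a closed manifold, and $\Phi$ the time-one map of a smooth nowhere vanishing vector field $X$ on $M$. We also allow $M$ to be a single point, with $\Phi$ the identity. Fix an order of smoothness $\ell\ge1$ and an accuracy $0<\eps<\Sigma$.

\stat{Theorem 1.}{There is a constant $K$, and for each sufficiently large integer $n$ a constant $c>0$, such that the following holds with probability at least $1-e^{-cN}$ for all large $N$. For every $|\alpha|\le c\sqrt N$ there are at least $e^{(\Sigma-\eps)N}$ embeddings $\iota_j$ of $M$ into the sphere, of class $\cC^\ell$, for which $M_j=\iota_j(M)$ and $\cA_j=M_j\cup F(M_j)$ have these properties.
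\begin{enumerate}
\item[(a)] $F^2(M_j)=M_j$, and $\iota_j^{-1}F^{2n}\iota_j$ is within $\eps$ of $\Phi$ in $\cC^\ell$.
\item[(b)] The sets $\cA_j$ have diameters at most $K/n$ and mutual distances at least $1/K$. On them, $|F(x)-x|\ge1/(Kn)$.
\item[(c)] Every orbit that starts within $1/(Kn)$ of a point $x\in\cA_j$ stays within $K/n$ of $x$ and converges to $\cA_j$. At its points $y$, the ratio $|Cy^q|/\sqrt N$ is within $\eps$ of $E_*$.
\end{enumerate}}

The exponent cannot be increased for attractors with this geometry, whatever their internal dynamics.

\stat{Theorem 2.}{Let $\alpha=0$, and fix $K\ge1$ and $\eps>0$. Call $x$ trapping if every orbit that starts within $1/(Kn)$ of $x$ stays within $K/n$ of $x$. For each sufficiently large $n$, with probability tending to one as $N\to\infty$, every set of trapping points at mutual distances at least $1/K$ has at most $e^{(\Sigma+\eps)N}$ elements.}

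If $M$ is a point, Theorem 1 gives attracting cycles of period two. Next, let $\Phi$ come from the geodesic flow of a closed hyperbolic manifold of dimension $k+1$. Its unstable cones persist under $\cC^1$ perturbations. Hence, for small $\eps$, every orbit on $\cA_j$ has a $k$-dimensional space of exponentially growing perturbations. These are the chaotic attractors of our title.

By (b) and (c), the iterations fail to converge on an open set occupying a fraction at least $e^{-O(N)}$ of the sphere. There the unnormalized iterates still grow doubly exponentially, as they would along an eigenvector with eigenvalue about $2\sqrt q$ times the melonic estimate. We make no claim about the fate of a typical initial vector.

Finally, Kolda and Mayo \cite{KM} proved that all orbits converge to eigenvectors if $\alpha>q\|C\|_*$ and there are finitely many eigenvectors, which holds almost surely \cite{CS}. Theorem 1 supplies a matching lower bound: the smallest shift that makes almost every orbit converge is of order exactly $\sqrt N$.

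In the proofs, no constant depends on $N$, and derivatives are measured in the operator norms of multilinear maps.

\section{Dynamics near a marginal eigenvector}

This section is deterministic. We first find a quadratic vector field that imitates $X$, and then show that it governs $F$ near points with suitable Taylor coefficients.

\subsection{Gradient flows in an indefinite metric}

Call a compact invariant $\cC^\ell$ submanifold of a flow or diffeomorphism $\Psi^t$ \emph{normally attracting} if, for some $\beta_\perp>\ell\beta_\parallel\ge0$, the derivative $D\Psi^t$ has norm $O(e^{-\beta_\perp t})$ on vectors taken modulo the tangent space, while $D\Psi^{-t}$ has norm $O(e^{\beta_\parallel t})$ on tangent vectors. We use two classical results.

\emph{Persistence} \cite{Fen71,HPS}. Every sufficiently small $\cC^\ell$ perturbation $\Psi'$ of $\Psi$ has a normally attracting manifold $M'$, which tends to the original one in $\cC^\ell$ as the perturbation vanishes. There are $k$ and $c_0>0$, independent of the perturbation, such that
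\beq
\operatorname{dist}(\Psi'^{\,k}(v),M')\le\tfrac12\operatorname{dist}(v,M')\quad\text{whenever}\quad\operatorname{dist}(v,M')\le c_0.
\label{half}
\eeq

\emph{Slow manifolds} \cite{Fen79}. Let $Y_0,Y_1$ be smooth vector fields. Suppose $Y_1$ vanishes on a submanifold $\cN$, and all the transverse eigenvalues of its linearization there have negative real parts. Then, near any compact part of $\cN$, the field $Y_0+\Lambda Y_1$ has for large $\Lambda$ a locally invariant manifold with transverse contraction rate of order $\Lambda$. As $\Lambda\to\infty$, this manifold tends to $\cN$, and the field on it tends in $\cC^\ell$ to the projection of $Y_0$ onto $T\cN$ along the range of $DY_1$.

Say that a vector field \emph{reproduces} $\Phi$ if it has a normally attracting copy of $M$ on which its time-one map is at $\cC^\ell$ distance less than $\eps$ from $\Phi$. By persistence, this is an open property. If the projected field on $\cN$ reproduces $\Phi$, then so does $Y_0+\Lambda Y_1$ for large $\Lambda$, because the additional normal directions contract arbitrarily fast.

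Now let $Y_i=\grad h_i$ in a nondegenerate metric of any signature. Along $\cN$, the operator $DY_1$ is self-adjoint with kernel $T\cN$, so its range is the orthogonal complement of $T\cN$. The projected field is therefore the gradient of $h_0|_\cN$ in the induced metric. When the eigenvalue condition holds, we shall say that $h_1$ \emph{enforces} $\cN$.

\stat{(1)}{There are $m$, a diagonal $m\times m$ matrix $J$ with entries $\pm1$, and a polynomial
$$h(v)=\tfrac12S_{ab}v_av_b+\tfrac13T_{abc}v_av_bv_c,\qquad h(Jv)=h(v),$$
with $S,T$ symmetric, such that $Y=J\nabla h$ reproduces $\Phi$ on a manifold $M_Y$ disjoint from $JM_Y$.}

We construct five gradient fields in succession, each of which reproduces $\Phi$.

\emph{A curved metric.} Choose a Riemannian metric $g_0$ on $M$. On $\cN=M\times(-t_0,t_0)$, with last coordinate $t$, define
$$
g^{-1}=\begin{pmatrix}g_0^{-1}&X\\X^T&-\Lambda t\end{pmatrix}.
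$$
Its determinant is a nonzero multiple of $\Lambda t+|X|^2$, so it is nondegenerate for small $t_0$. The gradient of the function $t$ is $(X,-\Lambda t)$, which reproduces $\Phi$ for large $\Lambda$.

\emph{A flat metric.} Indefinite metrics can be embedded isometrically in flat spaces \cite{Greene}, and this is elementary when the dimension is of no concern. Embed $\cN$ in some $\R^d$ and write $g=\sum g_{ij}\,du_i\,du_j$. The identity
$$
2f\,du_i\,du_j=d(fu_i)\,du_j+d(fu_j)\,du_i-df\,d(u_iu_j)
$$
expresses $g$ as $\sum d\varphi_k\,d\varphi_k'$, with all the $u_i$ among the functions $\varphi'_k$. Hence $(\varphi,\varphi')$ is an isometric embedding into a vector space with a constant nondegenerate metric $\eta$. Since $g$ is nondegenerate, each nearby point is uniquely a point of $\cN$ plus a small $\eta$-normal vector $\nu$. The function $h_1=-\eta(\nu,\nu)/2$ enforces $\cN$, with transverse eigenvalues $-1$. Take any extension of $t$ for $h_0$. By openness, we may then replace $h_0+\Lambda h_1$ by a polynomial $P(z)$ that approximates it in $\cC^{\ell+1}$ near the invariant manifold.

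\emph{A cubic potential.} Introduce variables $y_1,y_2,\ldots$ and constraints $c_i=y_i-P_i=0$, where each $P_i$ is a product of two factors taken from the components of $z$ and $y_1,\ldots,y_{i-1}$. With enough such variables, $P$ agrees on $\{c=0\}$ with an affine function $h_0(z,y)$. Add variables $\xi_i$, use the metric $\eta+2\sum dy_i\,d\xi_i$, and put $h_1=-\sum\xi_ic_i$. The gradient flow of $h_1$ satisfies
$$
\dot\xi=-(1-\mathsf P)^T\xi,\qquad \dot c=-(1-\mathsf P)c+O(|\xi|),\qquad \mathsf P_{ij}=\partial P_i/\partial y_j.
$$
Since $\mathsf P$ is nilpotent, $h_1$ enforces $\{c=\xi=0\}$. The induced metric there is $\eta$. We have thus obtained a potential of degree at most three.

\emph{Cubic terms in the positive directions only.} Choose linear coordinates $a_i$ in which the constant metric just obtained is diagonal, with entries $1$ or $-3$. For each negative entry, add a variable $b_i$. Use the new metric $\sum da_i^2-\sum db_i^2$, keep the previous potential as $h_0$, and put $h_1=-\frac12\sum(b_i-2a_i)^2$. Under $\grad h_1$, each $b_i-2a_i$ decays at rate $3$. So $h_1$ enforces $b_i=2a_i$, where the induced metric is the previous one. The $b_i$ enter the new potential only through $b_i^2$ and $a_ib_i$.

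\emph{Parity.} Add $a_0,b_0$ with metric $da_0^2-db_0^2$. Obtain $h_0$ from the previous potential by multiplying the terms $a_ib_i$ by $b_0$, multiplying the linear terms by $a_0$, and dropping the constant. Put $h_1=-\frac12a_0^2+a_0b_0^2-b_0^2$. Its flow is
$$
\dot a_0=b_0^2-a_0,\qquad\dot b_0=2b_0(1-a_0).
$$
The linearization at $a_0=b_0=1$ has trace $-1$ and determinant $4$, so $h_1$ enforces these values. For large $\Lambda$, the potential $h=h_0+\Lambda h_1$ has the required form, with $J(a,b)=(a,-b)$, and $b_0>1/2$ on $M_Y$. If $M$ is a point, this last step alone suffices. This proves (1).

Since $S$ commutes with $J$, an orthogonal change of coordinates lets us assume that both are diagonal, with entries $S_a$ and $J_a$.

\subsection{Reduction to the slow directions}

Fix constants $K_0$, $0<\gamma\le1/10$ and $\kappa>0$, and put
$$
E=\frac{E_*}{1-2\gamma},\qquad\delta=\frac1{2n}.
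$$
For a symmetric tensor $D$ and a unit vector $x$, let $L$ and $Q$ be the restrictions to $x^\perp$ of the matrix $qDx^{q-1}/E$ and the rank 3 tensor $\binom q2Dx^{q-2}/E$. We call $D$ a \emph{template at $x$} if $\|D\|_*\le K_0$, $Dx^q=Ex$, and there is an orthogonal splitting $x^\perp=V\oplus V'$, with $V$ isometrically identified with $\R^m$, such that
\beq
L=(J+\delta S)\oplus L',\qquad\|L'\|_*\le1-\gamma,\qquad Q|_V=\kappa T.
\label{template}
\eeq
We call $x$ \emph{$\zeta$-good} for $C$ if $\|C/\sqrt N-D\|_*\le\zeta$ for some template $D$ at $x$.

\stat{(2)}{There is $K$ such that the following holds for all large $n$, uniformly in $N$. If $x$ is $\delta^3$-good and $|\alpha|\le\delta^3\sqrt N$, then within $K/n$ of $x$ there is a set $\cA$ with the properties that Theorem 1 asserts of an individual $\cA_j$, where along the orbits in (c) one has $|Cy^q|/\sqrt N=E+O(\delta)$.}

In this proof, implied constants may depend on $h,K_0,\gamma,\kappa$, but not on $\delta$. Use the chart $u\mapsto(x+u)/|x+u|$, with $u\in x^\perp$. The unshifted map defined by $D$ sends $u$ to the component of $D(x+u)^q$ in $x^\perp$, divided by its component along $x$. The latter is $E+O(|u|^2)$, so this map is
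$$
u\mapsto Lu+Qu^2+O(|u|^3),
$$
and its derivatives of each order are bounded on a fixed ball. Passing to $C$ and including the shift changes it by $O(\delta^3)$ in $\cC^{\ell+1}$. Write $u=(\delta/\kappa)(v,w)$, with $v\in V$ and $w\in V'$. For bounded $v$ and $|w|\le1$, the map $F$ becomes
\beq
v'=Jv+\delta\,\cV(v,w),\qquad w'=L'w+\delta\,\cW(v,w).
\label{scaled}
\eeq
Here $\cV,\cW=O(1)$ and $\cV(v,0)=\nabla h(v)+O(\delta)$, all in $\cC^{\ell+1}$. Multiply $\cV$ and $\cW$ by a smooth cutoff in $v$, equal to one on a ball about the origin that contains the unit neighborhood of $M_Y$. Then (\ref{scaled}) is defined for all $v\in\R^m$.

We apply the usual graph transform, to make the uniformity in $N$ explicit. Let $\phi:\R^m\to V'$ have $\cC^{\ell+1}$ norm at most $K_1\delta\le1$. The map $v\mapsto Jv+\delta\cV(v,\phi(v))$ is a diffeomorphism whose inverse differs from $J$ by $O(\delta)$ in $\cC^{\ell+1}$. The image of the graph of $\phi$ is therefore the graph of a function $\tilde\phi$, of norm at most
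$$
(1+O(\delta))\big[(1-\gamma)K_1\delta+O(\delta)\big].
$$
The implied constants do not depend on $K_1$, so this is at most $K_1\delta$ for large $K_1$ and small $\delta$. Comparing the images of $(v,w)$ and $(v,\phi(v))$ also gives
\beq
|w'-\tilde\phi(v')|\le(1-\gamma/2)\,|w-\phi(v)|.
\label{graph}
\eeq
Thus $\phi\mapsto\tilde\phi$ is a contraction in the supremum norm. Its iterates converge to an invariant graph $w=\phi(v)$ with $\phi=O(\delta)$ in $\cC^\ell$.

On this graph, and inside the ball, the dynamics is $f(v)=Jv+\delta\nabla h(v)+O(\delta^2)$ in $\cC^\ell$. Since $\nabla h(Jv)=J\nabla h(v)$,
\beq
f^2(v)=v+2\delta\,Y(v)+O(\delta^2).
\eeq
This is an Euler step of length $1/n$. Gronwall's inequality, applied to the orbit and its variational equations, shows that near $M_Y$ the map $f^{2n}$ is within $O(\delta)$ of the time-one map of $Y$ in $\cC^\ell$. By persistence, it has an invariant manifold $M'$ on which it is within $\eps$ of $\Phi$.

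The compact set $f^2(M')$ lies within $O(\delta)$ of $M'$ and is mapped onto itself by $f^{2n}$. By (\ref{half}), it is contained in $M'$. Since $f^{2n}(M')=M'$, it equals $M'$. Lifting $M'$ to the graph gives (a). The set $\cA$ is the lift of $M'\cup f(M')$. These two pieces are close to the disjoint sets $M_Y$ and $JM_Y$ and are exchanged by $f$, which gives the bounds on the diameter and on $|F(x)-x|$ in (b).

For (c), follow an orbit in blocks of $2nk$ steps. At the start of block $i$, put $d_i=\operatorname{dist}(v,M')$ and $e_i=|w-\phi(v)|$. Within the block, each step differs from $f$ by $O(\delta e_i)$, and $f$ has Lipschitz constant $1+O(\delta)$. Hence (\ref{half}) and (\ref{graph}) give
$$
d_{i+1}\le\tfrac12d_i+O(e_i),\qquad e_{i+1}\le\tfrac12e_i,
$$
and during the block $v$ stays within $O(d_i+e_i)$ of $M'\cup f(M')$. If $d_0$ and $e_0$ are below a small constant independent of $\delta$, the orbit never feels the cutoff and converges to $\cA$. An orbit that starts near the other piece of $\cA$ reaches this situation in one step. Restoring the scale $\delta/\kappa$ completes the proof of (2).

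\section{Gaussian averages and the number of attractors}

Theorem 1 follows from (1), (2) and the next statement, on taking $\gamma$ so small that $E-E_*<\eps/2$ and enlarging $K$.

\stat{(3)}{There are $K_0$ and $\rho>0$, and for each sufficiently small $\gamma$ a number $\kappa>0$, with the following property. For each sufficiently small $\delta$ and all large $N$, with probability at least $1-e^{-\delta^6N/20}$, there are at least $e^{(\Sigma-\eps)N}$ points that are $\delta^3$-good and have mutual distances at least $\rho$.}

We shall bias the ensemble so that a chosen point is good, and then show that the bias is hard to detect once the point is chosen at random.

\subsection{A biased ensemble}

For a unit vector $x$, put
$$
C_j=\binom{q+1}j^{1/2}\,Cx^{q+1-j}\big|_{x^\perp},\qquad j=0,\ldots,q+1.
$$
Since $\|C\|^2=\sum\|C_j\|^2$, the $C_j$ are independent standard Gaussian symmetric tensors on $x^\perp$. The matrix $\sqrt{2/N}\,C_2$ belongs to the Gaussian Orthogonal Ensemble. Its spectral distribution tends to the semicircle on $[-2,2]$ and its norm tends to $2$ \cite{AGZ}. For $D=C/\sqrt N$, one has $L=\frac12(1-2\gamma)\sqrt{2/N}\,C_2$.

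Assume that $\delta|S_a|\le\gamma$ for all $a$. Define $\mu_a$, $\theta_a$ and $o_a$ by
$$
\mu_a=\frac{2(J_a+\delta S_a)}{1-2\gamma}=\theta_a+\frac1{\theta_a},\qquad|\theta_a|>1,\qquad o_a=\sqrt{1-\theta_a^{-2}}.
$$
Then $\theta=\max|\theta_a|=1+O(\sqrt\gamma)$, and $o_a$ is bounded below in terms of $\gamma$ alone. Put $\Theta=\operatorname{diag}(\theta_a)$ and, without summation,
$$
H_{abc}=\kappa E\binom{q+1}3^{1/2}\binom q2^{-1}\frac{T_{abc}}{o_ao_bo_c}.
$$
We choose $\kappa$, independently of $\delta$, so that $\|H\|\le\gamma$.

Let $U=(u_1,\ldots,u_m)$ be an orthonormal frame in $x^\perp$, and let $0<\tau<1$. The \emph{biased ensemble} at $(x,U)$ is obtained from the original one by the replacements
\beq
\begin{aligned}
C_0&\to C_0+E\sqrt N,& C_1&\to\sqrt{1-\tau}\,C_1,\\
C_2&\to C_2+\sqrt{N/2}\;U\Theta U^T,\qquad& C_3&\to C_3+\sqrt N\,H_{abc}\,u_a\otimes u_b\otimes u_c.
\end{aligned}
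\label{bias}
\eeq

\stat{(4)}{For a suitable $K_0=K_0(q,m)$ and for $\tau$ sufficiently close to $1$, depending on $\delta$, the point $x$ is $(\delta^3/2)$-good with probability tending to one in the biased ensemble.}

Indeed, we can use the familiar computation of outlying eigenvectors \cite{BGN}. Let $G$ be $\sqrt{2/N}\,C_2$ before the replacement. By orthogonal invariance, for any $f$ continuous near $[-2,2]$, the number $u_a\cdot f(G)u_b$ tends in probability to $\delta_{ab}$ times the semicircle average of $f$. The averages of $(\mu_a-s)^{-1}$ and $(\mu_a-s)^{-2}$ over $s$ are $1/\theta_a$ and $1/(\theta_a^2-1)$. Hence the unit vectors $v_a$ along $(\mu_a-G)^{-1}u_a$, with suitable signs, satisfy
$$
v_a\cdot v_b\to\delta_{ab},\qquad v_a\cdot u_b\to o_a\delta_{ab},\qquad|(G+U\Theta U^T-\mu_a)v_a|\to0.
$$
Orthonormalize them and let $V$ be their span. Up to $o(1)$ in operator norm, $G+U\Theta U^T$ is block diagonal, with the block $\operatorname{diag}(\mu_a)$ on $V$. By interlacing, it has at most $m$ eigenvalues larger in modulus than $\|G\|_*$. Since $|\mu_a|>2$, the other block has norm at most $2+o(1)$.

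The original $C_3$ is independent of $V$, so its restriction to $V$ is bounded in probability. The choice of $H$ then gives $Q|_V=\kappa T+o(1)$. Correcting these $o(1)$ errors, and setting $C_0=E\sqrt N$ and $C_1=0$, changes $C/\sqrt N$ by $O(\sqrt{1-\tau})+o(1)$ in the norm $\|\cdot\|_*$. The result has norm bounded in terms of $q$ and $m$, so it is a template. This proves (4).

\subsection{Correlation of two points}

The biased ensemble is Gaussian. Write its mean as $\sqrt NA_{x,U}$ and its covariance as $1-\tau\Pi_x$, where $\Pi_x$ projects onto the component $C_1$. Its density relative to the original ensemble factorizes as
$$
\cD_{x,U}=\cD_x^E\,W_{x,U},
$$
the two factors corresponding to the two lines of (\ref{bias}). Below, $\langle\cdot\rangle_C$ denotes the original average, and a dot denotes the bilinear scalar product.

Let $\xi$ be a standard Gaussian vector in the range of $\Pi_x$, and put $z=\sqrt NA_{x,U}+i\sqrt\tau\,\xi$. Comparing Laplace transforms gives $\cD_{x,U}=\langle\exp(z\cdot C-z\cdot z/2)\rangle_\xi$. With the corresponding $\xi',z'$ for a second pair $(y,U')$,
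\beq
\langle\cD_{x,U}\cD_{y,U'}\rangle_C=\langle e^{z\cdot z'}\rangle_{\xi,\xi'}.
\label{pair}
\eeq
All these integrals converge absolutely because $\tau<1$.

Put $r=x\cdot y$. If $\xi,\xi'$ correspond to vectors $u\perp x$ and $u'\perp y$, then
$$
\xi\cdot\xi'=r^q\,u\cdot u'+qr^{q-1}(u\cdot y)(u'\cdot x),\qquad\xi\cdot y^{\otimes(q+1)}=\sqrt{q+1}\,r^q\,u\cdot y.
$$
The first form has coefficient $r^q$ in the $N-2$ directions orthogonal to $x$ and $y$. On the unit vectors along $y-rx$ and $x-ry$, its coefficient is
$$
k=qr^{q-1}(1-r^2)-r^{q+1},\qquad|k|\le1.
$$
Taking the modulus of the integrand in (\ref{pair}), we obtain
\beq
\langle\cD_{x,U}\cD_{y,U'}\rangle_C\le\Delta\,e^{NA_{x,U}\cdot A_{y,U'}},\qquad\Delta=(1-\tau^2r^{2q})^{-\frac{N-2}2}(1-\tau^2k^2)^{-\frac12}.
\label{crude}
\eeq
If only the first line of (\ref{bias}) is applied, the oscillating part of (\ref{pair}) is a two-dimensional Gaussian integral. For any real $E'$, the exact result is
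\beq
\langle\cD_x^{E'}\cD_y^{E'}\rangle_C=\Delta\,e^{NE'^2\chi},\qquad\chi=r^{q+1}-\frac{\tau(q+1)r^{2q}(1-r^2)}{1+\tau k}.
\label{exact}
\eeq
With $\chi_+=\max(\chi,0)$, the exponent that we shall need is
$$
\psi_\tau(r)=\frac12\ln\frac{1-r^2}{1-\tau^2r^{2q}}+E_*^2\,\frac{\chi_+}{1+\chi_+}.
$$
For odd $q$, $\chi$ is even in $r$. For even $q$, it is negative at $r<0$. Thus $\psi_\tau(r)\le\psi_\tau(|r|)$. At $\tau=1$ and $r>0$ this is the pair exponent of \cite{Subag}, evaluated at the threshold. We check its properties directly.

\stat{(5)}{One has $\psi_1(r)<0$ for $0<r<1$. Moreover, $\limsup\psi_\tau(r)\le-\Sigma$ as $r$ and $\tau$ both tend to $1$.}

Indeed, put $s=r^{q-1}$ and $\sigma=1+r^2+\cdots+r^{2q-2}$. At $\tau=1$,
$$
\frac\chi{1+\chi}=\frac{r^{q+1}-r^{2q}}{1-r^{2q}+qr^{q-1}(1-r^2)}=\frac{(\sigma-1)s}{(1+s)(\sigma+qs)}.
$$
Since $\frac12\ln\sigma>\frac{\sigma-1}{\sigma+1}$ for $\sigma>1$, it suffices to show that
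$$
(q+1)(1+s)(\sigma+qs)-4qs(\sigma+1)\ge0.
$$
The left side is affine in $\sigma$, and convexity of $j\mapsto r^{2j}$ gives $qs\le\sigma\le q(1+s^2)/2$. Its values at these endpoints are
$$
2q(q-1)s(1-s)\qquad\text{and}\qquad\tfrac q2(1-s)\big[(q-1)(1+3s^2)+2(1-s)^2\big],
$$
and both are nonnegative.

For the second claim, put $\omega=2(1-\tau)/(1-r^2)\ge0$. Uniformly in $\omega$,
$$
\frac{1-\tau^2r^{2q}}{1-r^2}=(q+\omega)(1+o(1)),\qquad\chi=\frac{\omega+q-1}{\omega+3q+1}+o(1).
$$
Therefore
$$
\psi_\tau(r)=-\frac12\ln(q+\omega)+\frac{2q}{q+1}\,\frac{\omega+q-1}{\omega+2q}+o(1).
$$
The displayed function equals $-\Sigma$ at $\omega=0$, and its derivative is $-\omega^2/[2(q+\omega)(\omega+2q)^2]\le0$. This proves (5).

\subsection{The second moment}

We write $\operatorname{poly}(N)$ for factors that grow at most polynomially. The matrix $R$ of scalar products between two independent uniform orthonormal frames of a fixed size $d$ has density $\operatorname{poly}(N)\det(1-R^TR)^{(N-2d-1)/2}$ on $\|R\|_*\le1$ \cite{Eaton}. This density is at most
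\beq
\operatorname{poly}(N)\,e^{-N\|R\|^2/2}.
\label{corner}
\eeq

Let $W_x$ be the average of $W_{x,U}$ over $U$. For two frames at the same $x$, with $R=U^TU'$,
$$
\langle W_{x,U}W_{x,U'}\rangle_C\le\exp N\big(\tfrac12\theta^2\|R\|^2+\gamma^2\big).
$$
Put $\eps_1=m(\theta^2-1)+2\gamma^2=O(\sqrt\gamma)$. Since $\|R\|^2\le m$, (\ref{corner}) gives $\langle W_x^2\rangle_C\le\operatorname{poly}(N)e^{\eps_1N/2}$. In the biased ensemble with $U$ uniform, the probability that $W_x>e^{\eps_1N}$ is at most $e^{-\eps_1N}\langle W_x^2\rangle_C$, which tends to zero.

Let $I_x$ be the indicator of the event that
$$
x\text{ is }(\delta^3/2)\text{-good},\qquad W_x\le e^{\eps_1N},\qquad|Cx^{q+1}-E\sqrt N|\le\ln N.
$$
With $dx$ the uniform probability measure on the sphere, define
$$
Z=\int Z_x\,dx,\qquad Z_x=\cD_x^E\,W_x\,I_x.
$$
The mean $\langle Z\rangle_C$ is the biased probability of this event, so it tends to one by (4). We now bound $\langle Z^2\rangle_C$, treating small and large overlaps $r=x\cdot y$ separately.

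\emph{Small overlaps.} Here we discard the indicators and use (\ref{crude}). Let $R$ be the matrix of scalar products between the frames $(x,U)$ and $(y,U')$. Then $A_{x,U}\cdot A_{y,U'}$ is a homogeneous polynomial of degree $q+1\ge3$ in the entries of $R$. The terms containing $r$ or $H$ contribute $O(|r|+\gamma)\|R\|^2$, with a constant depending only on $q$ and $m$.

In any other term, each factor $x$ must be contracted with a vector of $U'$, and each factor $y$ with a vector of $U$. This is possible only when the two $\Theta$ terms are paired and $q\le3$. The contributions are
\begin{align*}
q=2:&\quad y^TU\Theta U^TU'\Theta U'^Tx\le\theta^2\,|U^Ty|\,\|U^TU'\|_*\,|U'^Tx|\le\tfrac13\theta^2\|R\|^2,\\
q=3:&\quad\tfrac12(y^TU\Theta U^Ty)(x^TU'\Theta U'^Tx)\le\tfrac12\theta^2|U^Ty|^2|U'^Tx|^2\le\tfrac14\theta^2\|R\|^2.
\end{align*}
In the last steps we used the arithmetic-geometric mean inequality for the norms of distinct blocks of $R$, each of which is at most one. Also, for small $r$, $\Delta\le(1-\tau^2)^{-1/2}e^{Nr^4}$. All these exponents together are dominated by the one in (\ref{corner}) if $\gamma$ is small and $|r|\le r_0$, where $r_0=r_0(q,m)>0$. Such pairs therefore contribute at most $\operatorname{poly}(N)$ to $\langle Z^2\rangle_C$.

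\emph{Large overlaps.} When $I_x=1$, the restriction on $Cx^{q+1}$ implies, for $0\le E'\le E$,
$$
Z_x\le\cD_x^{E'}\exp\big[\tfrac12N(E-E')^2+\eps_1N+o(N)\big].
$$
Apply (\ref{exact}) with $E'=E/(1+\chi_+)$, for which $(E-E')^2+E'^2\chi\le E^2\chi_+/(1+\chi_+)$. The overlap has density $\operatorname{poly}(N)(1-r^2)^{(N-3)/2}$, and $E^2-E_*^2=O(\gamma)$. The contribution to $\langle Z^2\rangle_C$ per unit $r$ is thus at most
\beq
\exp\big[(N-3)\psi_\tau(|r|)+O(\sqrt\gamma)N+o(N)\big],
\label{large}
\eeq
where the constant in $O(\sqrt\gamma)$ depends only on $q$ and $m$.

By (5) and continuity, there are $r_1\in(r_0,1)$ and $\beta>0$ such that, for all $\tau$ close to one,
$$
\psi_\tau\le-\beta\ \text{ on }[r_0,r_1],\qquad\psi_\tau\le-\Sigma+\eps/4\ \text{ on }[r_1,1).
$$
These choices do not involve $\gamma$ or $\delta$. Now take $\gamma$ so small that the $O(\sqrt\gamma)$ in (\ref{large}) is less than $\min(\beta/2,\eps/8)$. Then fix $\kappa$, $\delta$ and $\tau$, in this order. Writing $Z'=\iint_{x\cdot y\ge r_1}Z_xZ_y\,dx\,dy$, we have proved that
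\beq
\langle Z\rangle_C\to1,\qquad\langle Z^2\rangle_C\le\operatorname{poly}(N),\qquad\langle Z'\rangle_C\le e^{-(\Sigma-\eps/2)N}.
\eeq

By the Paley--Zygmund and Markov inequalities, with probability at least $1/\operatorname{poly}(N)$ we have both $Z\ge1/4$ and $Z'\le e^{-(\Sigma-3\eps/4)N}$. Choose $\rho$ so that $|x-y|\le2\rho$ implies $x\cdot y\ge r_1$. Take a maximal $\rho$-separated set of $(\delta^3/2)$-good points, and let $\mathsf n$ be its cardinality. All such good points can be partitioned into $\mathsf n$ cells of diameter at most $2\rho$. The Cauchy--Schwarz inequality gives $Z^2\le\mathsf nZ'$, and hence $\mathsf n\ge e^{(\Sigma-\eps)N}$ for large $N$.

It remains to raise the probability. If a set has standard Gaussian measure $P$, the probability of lying at distance more than $t$ from it is at most $P^{-1}e^{-t^2/4}$ \cite{Ledoux}. Take $t=\delta^3\sqrt N/2$. With probability at least $1-e^{-\delta^6N/20}$, the tensor $C$ lies within $t$ of a tensor that has the required number of separated $(\delta^3/2)$-good points. Since $\|\cdot\|_*\le\|\cdot\|$, all these points are $\delta^3$-good for $C$. This proves (3), and with it Theorem 1.

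The same argument works with $m=0$. In that case (\ref{scaled}) is a contraction, and one obtains $e^{(\Sigma-\eps)N}$ attracting eigenvectors. Conversely, at $\alpha=0$ an attracting eigenvector is almost surely a local maximum of $Cx^{q+1}$ on the sphere, and there are at most $e^{(\Sigma+o(1))N}$ of those \cite{ABC}. So $\Sigma$ is indeed their exponent.

\subsection{The upper bound}

We now prove Theorem 2. Put $D=C/\sqrt N$ and $B_x=qDx^{q-1}|_{x^\perp}$. With probability tending to one, $\|D\|_*=O(1)$ and, uniformly in $x$, the spectral distribution of $B_x$ is within $o(1)$ of the semicircle law $\mathsf s$ on $[-E_*,E_*]$. Indeed, at a fixed $x$ a fixed deviation has probability exponentially small in $N^2$ \cite{AGZ}, a net of fixed mesh has $e^{O(N)}$ points, and $B_x$, extended by zero to $\R^N$, is Lipschitz in $x$ in operator norm.

Let $x$ be trapping, and write $Dx^q=Ex+g$ with $g\perp x$, where $E$ now denotes $Dx^{q+1}$. Then $0<E=O(1)$ and $|g|=O(1/n)$. We first show that $E$ cannot be much below $E_*$. In the chart at $x$, write the map as $f=\mathsf a/\mathsf b$, with $\mathsf a(u)$ and $\mathsf b(u)$ the components of $D(x+u)^q$ across and along $x$. For points of two trapped orbits,
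$$
f(u)-f(u')=\frac{\mathsf a(u)-\mathsf a(u')-f(u')[\mathsf b(u)-\mathsf b(u')]}{\mathsf b(u)}=\frac{B_x+O(1/n)}{\mathsf b(u)}\,(u-u'),
$$
and $|\mathsf b(u)|\le E+O(1/n)$. Start one orbit at $0$, and the other at distance $1/(2Kn)$ along an eigenvector of $B_x$ whose eigenvalue has the largest modulus. Their separation after $p$ steps is at most $3K/n$, so
$$
\|B_x\|_*^{\,p}-O_p(1/n)\le6K^2\,(E+O(1/n))^p.
$$
Since $\|B_x\|_*\ge E_*-o(1)$, taking $p$ and then $n$ large gives $E\ge E_*-\nu$ for any prescribed $\nu>0$.

Next we compare volumes. Fix $\varrho$ much smaller than both $\nu^3$ and $\nu/K$, and take $n$ much larger than $1/(\nu\varrho)$. In the chart at $x$, consider the ellipsoid
$$
|(B_x-E)u|^2+\nu^2|u|^2\le\varrho^2.
$$
We have $D(x+u)^q-E(x+u)=(B_x-E)u+O(|g|+|u|^2)$. So the corresponding unit vectors $y$ satisfy
\beq
|Dy^q-(Dy^{q+1})y|\le(1+\nu)\varrho,\qquad|Dy^{q+1}-E|\le\nu.
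\label{approx}
\eeq
By the uniform semicircle law, they fill a set of measure at least
$$
\varrho^N\exp\Big[-\frac N2\int\ln\big((E-s)^2+\nu^2\big)\,\mathsf s(ds)-\nu N\Big].
$$
These sets are disjoint for points $x$ at mutual distances at least $1/K$.

On the other hand, at a fixed $y$ the vector in (\ref{approx}) is $C_1/\sqrt{(q+1)N}$, and $Dy^{q+1}=C_0/\sqrt N$. The probability that (\ref{approx}) holds for some $E$ in a given interval of length $\nu$ is therefore at most
$$
\varrho^N\exp N\big[\tfrac12+\tfrac12\ln(q+1)-\tfrac12E^2+O(\nu)\big].
$$
Apply Markov's inequality to the measure of the set of such $y$, for each of finitely many intervals, and divide by the measure of one ellipsoid. Up to an error in the exponent that vanishes with $\nu$, the number of separated trapping points is at most
$$
\exp N\max_{E\ge E_*}\Big[\frac12+\frac12\ln(q+1)-\frac{E^2}2+\int\ln|E-s|\,\mathsf s(ds)\Big].
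$$
The bracket is the complexity function of \cite{ABC}. Its derivative is at most $-E_*+2/E_*<0$. At $E=E_*$, the integral equals $\ln(E_*/2)+1/2$ and the bracket equals $\Sigma$. This proves Theorem 2.

\section{Discussion}

The basins of eigenvectors do not exhaust the initial data for a typical large Gaussian tensor, even up to a set of measure zero. Just above the threshold $E_*\sqrt N$, the iterations have as many chaotic attractors, on the exponential scale, as attracting eigenvectors. The exponent is small at low rank, about $0.013$ for $q=2$ and $0.049$ for $q=3$, and our constants are not optimized, so the result need not be visible in modest dimensions. For matrices, $\Sigma=0$ and the cubic term in (\ref{template}) is absent.

Three questions remain open.
\begin{enumerate}
\item What fraction of the initial vectors never converges? Our lower bound is exponentially small. The full basins may be much larger than the balls we have found.
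\item Are there attracting cycles of every large period? A map close to a flow has an almost neutral direction along the orbits. Locking this direction is a finer effect than our approximation controls.
\item Do the attractors exist for non-Gaussian entries? Section 3 applies to any tensor, so it would be enough to find good points.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{Evnin} O.~Evnin, \emph{Melonic dominance and the largest eigenvalue of a large random tensor}, Lett. Math. Phys. {\bf111} (2021) 66.
\bibitem{ABC} A.~Auffinger, G.~Ben Arous and J.~\v Cern\'y, \emph{Random matrices and complexity of spin glasses}, Comm. Pure Appl. Math. {\bf66} (2013) 165.
\bibitem{Subag} E.~Subag, \emph{The complexity of spherical $p$-spin models: a second moment approach}, Ann. Probab. {\bf45} (2017) 3385.
\bibitem{KR} E.~Kofidis and P.~A.~Regalia, \emph{On the best rank-1 approximation of higher-order supersymmetric tensors}, SIAM J. Matrix Anal. Appl. {\bf23} (2002) 863.
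\bibitem{KM} T.~G.~Kolda and J.~R.~Mayo, \emph{Shifted power method for computing tensor eigenpairs}, SIAM J. Matrix Anal. Appl. {\bf32} (2011) 1095.
\bibitem{WZ} Y.~Wu and K.~Zhou, \emph{Sharp analysis of power iteration for tensor PCA}, J. Mach. Learn. Res. {\bf25} (2024), arXiv:2401.01047.
\bibitem{BFK} G.~Ben Arous, Y.~V.~Fyodorov and B.~A.~Khoruzhenko, \emph{Counting equilibria of large complex systems by instability index}, Proc. Natl. Acad. Sci. USA {\bf118} (2021) e2023719118.
\bibitem{Polacik} P.~Pol\'a\v cik, \emph{High-dimensional $\omega$-limit sets and chaos in scalar parabolic equations}, J. Diff. Eq. {\bf119} (1995) 24.
\bibitem{Vakulenko} S.~A.~Vakulenko, \emph{Dissipative systems generating any structurally stable chaos}, Adv. Diff. Eq. {\bf5} (2000) 1139.
\bibitem{Tao} T.~Tao, \emph{On the universality of potential well dynamics}, Dyn. Partial Differ. Equ. {\bf14} (2017) 219.
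\bibitem{TdL} F.~Torres de Lizaur, \emph{Chaos in the incompressible Euler equation on manifolds of high dimension}, Invent. Math. {\bf228} (2022) 687.
\bibitem{Frieze} A.~M.~Frieze, \emph{On the independence number of random graphs}, Discrete Math. {\bf81} (1990) 171.
\bibitem{TS} R.~Tomioka and T.~Suzuki, \emph{Spectral norm of random tensors}, arXiv:1407.1870.
\bibitem{CS} D.~Cartwright and B.~Sturmfels, \emph{The number of eigenvalues of a tensor}, Linear Algebra Appl. {\bf438} (2013) 942.
\bibitem{Fen71} N.~Fenichel, \emph{Persistence and smoothness of invariant manifolds for flows}, Indiana Univ. Math. J. {\bf21} (1971) 193.
\bibitem{HPS} M.~W.~Hirsch, C.~C.~Pugh and M.~Shub, \emph{Invariant manifolds} (Springer, 1977).
\bibitem{Fen79} N.~Fenichel, \emph{Geometric singular perturbation theory for ordinary differential equations}, J. Diff. Eq. {\bf31} (1979) 53.
\bibitem{Greene} R.~E.~Greene, \emph{Isometric embeddings of Riemannian and pseudo-Riemannian manifolds}, Mem. Amer. Math. Soc. {\bf97} (1970).
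\bibitem{AGZ} G.~W.~Anderson, A.~Guionnet and O.~Zeitouni, \emph{An introduction to random matrices} (Cambridge University Press, 2010).
\bibitem{BGN} F.~Benaych-Georges and R.~R.~Nadakuditi, \emph{The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices}, Adv. Math. {\bf227} (2011) 494.
\bibitem{Eaton} M.~L.~Eaton, \emph{Group invariance applications in statistics} (IMS, 1989).
\bibitem{Ledoux} M.~Ledoux, \emph{The concentration of measure phenomenon} (AMS, 2001).
\end{thebibliography}

\end{document}
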